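# A direct proof of comparison for Hamilton-Jacobi-Bellman equations with fast gradient-dependence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the comparison theorem of Rampazzo and Sartori for finite horizon Bellman equations with unbounded controls. Their hypotheses are kept. The dynamics is locally Lipschitz and of linear growth in the state, with bounds of order $|c|^\alpha$ in the control $c$. The running cost is coercive of order $|c|^\beta$, $\beta\ge\alpha$, and has a local modulus of continuity of the same order. The subsolution is continuous at the initial and final times, and the supersolution is bounded below and meets a mixed terminal condition. The Hamiltonian may be discontinuous, and no growth from above is imposed on solutions. The proof is a single doubling of variables, with a logarithmic penalty in space and a contraction in time. It uses no recession functions and no other comparison theorem. For continuous terminal costs bounded below, we also recover existence, uniqueness and continuity of the solution bounded below, without reparameterizing trajectories.

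## 1. INTRODUCTION AND PRELIMINARIES

The classical uniqueness proof for the problem

$$
(1.1)\qquad -u_t+\mathcal H(t,x,u_x)=0\ \text{ in } ]0,T[\times\mathbb R^n,\qquad u(T,\cdot)=g,
$$

relies on a local estimate of the type

$$
(1.2)\qquad |\mathcal H(t,x,p)-\mathcal H(t,y,p)|\le\omega\big((1+|p|)|x-y|\big),
$$

where $\omega$ is a modulus. For a Bellman Hamiltonian

$$
\mathcal H(t,x,p)\doteq\sup_{c\in C}\{-\langle p,f(t,x,c)\rangle-\ell(t,x,c)\}
$$

with $C$ unbounded, this estimate is often unavailable. Two examples from [17], with $n=1$ and $C=\mathbb R$, show what can happen. The data $f=xc$, $\ell=x^2+c^2/4$ give $\mathcal H=x^2p^2-x^2$, which violates (1.2). The data $f=c$, $\ell=|c|$ give a Hamiltonian which equals $0$ for $|p|\le1$ and $+\infty$ elsewhere.

Unbounded controls were studied by G. Barles [4], M. Bardi and F. Da Lio [2], and H. Ishii [13]. F. Rampazzo and C. Sartori [17, Theorem 2.3] proved a comparison theorem which covers both examples. They build a continuous Hamiltonian by compactifying the controls with recession functions, and they show that it has the same sub- and supersolutions. After a time-dependent Kružkov transformation and a further normalization, they apply a comparison theorem of M. Bardi and P. Soravia [3]. Related later work uses optimality principles (M. Garavello and P. Soravia [10], M. Motta [15]) or concerns second order equations (M. Motta and C. Sartori [16], and F. Da Lio and O. Ley [9] for solutions of quadratic growth). Our purpose is to prove the theorem of [17] directly from the definition of viscosity solution.

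Set $S\doteq[0,T]\times\mathbb R^n$ and $S_R\doteq\{(t,x)\in S:|x|\le R\}$. Points of $S$ are written $z=(t,x)$ and $w=(s,y)$. A modulus is a nonnegative, nondecreasing function which tends to $0$ at $0$. Let $1\le\alpha\le\beta$, let $C\subseteq\mathbb R^m$ be nonempty, and let $f:S\times C\to\mathbb R^n$ and $\ell:S\times C\to\mathbb R$ be continuous. The hypotheses are those of [17], required for all $c\in C$.

**(A₁)** For each $R$ there are $L>0$ and a modulus $\omega$ such that, on $S_R$,
$$|f(z,c)-f(w,c)|\le(1+|c|^\alpha)\big(L|x-y|+\omega(|t-s|)\big).$$

**(A₂)** For each $R$ there is a modulus $\omega$ such that, on $S_R$,
$$|\ell(z,c)-\ell(w,c)|\le(1+|c|^\beta)\,\omega(|z-w|).$$

**(A₃)** $|f(z,c)|\le(1+|c|^\alpha)\big(M_1(1+|x|)+M_2\big)$ on $S$, for some $M_1,M_2\ge0$.

**(A₄)** $\ell(z,c)\ge\ell_0|c|^\beta-\ell_1$ on $S$, for some $\ell_0,\ell_1>0$.

**(A₅)** $g:\mathbb R^n\to\mathbb R$ is continuous and bounded below.

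In [17] it is also assumed that recession functions exist and that $C$ is closed (and, outside the Appendix, a cone). We need none of this.

Put $\rho(c)\doteq1+|c|^\beta$ and $M\doteq2(M_1+M_2)$. Since $1+|c|^\alpha\le2\rho(c)$, after enlarging $L$ and $\omega$ we have

$$
(1.3)\qquad
\begin{aligned}
|f(z,c)-f(w,c)|&\le\rho(c)\big(L|x-y|+\omega(|t-s|)\big)&&\text{on }S_R,\\
|\ell(z,c)-\ell(w,c)|&\le\rho(c)\,\omega(|z-w|)&&\text{on }S_R,\\
|f(z,c)|&\le M\rho(c)(1+|x|)&&\text{on }S.
\end{aligned}
$$

The proof rests on three observations.

1. Once $\ell\ge\ell_0\rho$, composing a subsolution with a function of slope at most $1-\eta$ gains a margin $\eta\ell_0\rho(c)$. By (1.3), every error has the same order in $c$.
2. The penalty $\gamma\log(1+|x-y|^2/\varepsilon^2)$ has a gradient $p$ with $|p|\,|x-y|\le3\gamma$ everywhere. So the usual lemma that the penalty vanishes along maximum points is not needed.
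3. Contracting time towards an interior point keeps the subsolution away from $t=0$ and $t=T$. So no separate argument is needed for a maximum on the boundary.

Each of these has precedents. Gaining strictness by a factor less than one is the device of Ishii [11]; see also [9]. Bounded changes of unknown go back to Kružkov and are used in [17] and [5]. Division by $\rho(c)$ is what remains here of the compactification in [17]. Localization by a function such as $\log(1+|x|^2)$ is standard; compare the containment functions of [14]. The logarithm of $|x-y|/\varepsilon$ is borrowed from the flow estimates of G. Crippa and C. De Lellis [8]. The contraction is a variant of the inward shift of H. M. Soner [18] and of the dilations used for state constraints in [6]. What is offered here is their combination into one short argument.

Section 2 contains the statements and the whole proof of comparison and uniqueness. Section 3 deduces existence. We do not treat the regularity estimates of [17, Section 4], nor [17, Theorem 3.2], whose hypothesis involves the recession functions.

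## 2. COMPARISON, UNIQUENESS AND CONTINUITY OF SOLUTIONS

We write the equation as

$$
(\mathrm{HJ})\qquad H(z,Du)=0,\qquad H(z,p_0,p)\doteq\sup_{c\in C}\{-p_0-\langle p,f(z,c)\rangle-\ell(z,c)\},
$$

where $Du=(u_t,u_x)$. Upper and lower stars denote upper and lower semicontinuous envelopes. As in [17], we use Ishii's definition [12].

**Definition 2.1.** An upper semicontinuous $u:S\to\mathbb R$ is a *subsolution* at $z$ if $H_*(z,D\varphi(z))\le0$ whenever $\varphi$ is $C^1$ and $u-\varphi$ has a local maximum at $z$, relative to $S$. A lower semicontinuous $v:S\to\mathbb R\cup\{+\infty\}$ is a *supersolution* at $z$ if $H^*(z,D\varphi(z))\ge0$ whenever $\varphi$ is $C^1$ and $v-\varphi$ has a finite local minimum at $z$, relative to $S$.

**Definition 2.2.** A *solution of* (HJ)-(BC$_m$) is a locally bounded $u:S\to\mathbb R$ such that $u$ is continuous at each point of $\{0,T\}\times\mathbb R^n$, $u^*$ is a subsolution and $u_*$ a supersolution in $]0,T[\times\mathbb R^n$, and

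$$
(\mathrm{BC}_m)\qquad u(T,\cdot)\le g,\quad\text{and $u_*$ is a supersolution at }(T,x)\text{ whenever }u(T,x)<g(x).
$$

If moreover $u(T,\cdot)=g$, we call $u$ a *solution of* (HJ)-(BC).

The first statement covers Theorems 2.1 and 2.2 of [17]. It is proved in Section 3 and is not used before then.

**Theorem 2.1 (Existence).** *Assume (A₁)-(A₅). Then (HJ)-(BC$_m$) has a continuous solution which is bounded below. This solution solves (HJ)-(BC) in each of the following cases:*

*(i) $\alpha<\beta$;*

*(ii) $\alpha=\beta$, $M_1=0$, and $g$ is $L_g$-Lipschitz with $M_2L_g\le\ell_0$.*

The main result is the following.

**Theorem 2.2 (Comparison).** *Assume (A₁)-(A₄). Let $u:S\to\mathbb R$ be an upper semicontinuous subsolution in $]0,T[\times\mathbb R^n$ such that $x\mapsto u(T,x)$ is continuous. Let $v:S\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. Suppose that $v$ is a supersolution in $[0,T[\times\mathbb R^n$, and also at each point $(T,x)$ where $v(T,x)<u(T,x)$.*

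*Then $u\le v$ in $]0,T[\times\mathbb R^n$, and also at each point of $\{0,T\}\times\mathbb R^n$ where $u$ is continuous.*

**Remark 2.1.** In [17, Theorem 2.3] the subsolution is continuous at all points of $\{0,T\}\times\mathbb R^n$. Theorem 2.2 then gives $u\le v$ on all of $S$, which is the conclusion of that theorem. The lower bound on $u$ assumed there is not needed.

**Corollary 2.1 (Uniqueness and continuity).** *Assume (A₁)-(A₅). Then (HJ)-(BC$_m$), and hence (HJ)-(BC), has at most one solution bounded below. Such a solution is continuous.*

*Proof.* Let $u,v$ be two such solutions and let $\sigma>0$. We use the customary barrier [7] and set $v_\sigma\doteq v_*+\sigma/t$, with $v_\sigma=+\infty$ at $t=0$. Since $\sigma/t$ is decreasing and $H^*$ is nonincreasing in $p_0$, the function $v_\sigma$ is a supersolution wherever $v_*$ is. At $t=0$ there is nothing to check.

If $v_\sigma(T,x)<u^*(T,x)$, then $v(T,x)<g(x)$, so (BC$_m$) makes $v_\sigma$ a supersolution at $(T,x)$. Theorem 2.2 therefore gives $u^*\le v_\sigma$. Letting $\sigma\to0$, we get $u^*\le v_*$ for $t>0$, and also for $t=0$ by continuity. Exchanging $u$ and $v$ yields $u^*\le v_*\le v^*\le u_*$. ∎

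The possible discontinuity of $H$ enters only through the next lemma.

**Lemma 2.1.** *Assume (A₁)-(A₄). Then $H_*=H$. Moreover, $H^*(z,p_0,p)\ge0$ implies*

$$
G(z,p_0,p)\doteq\sup_{c\in C}\frac{-p_0-\langle p,f(z,c)\rangle-\ell(z,c)}{\rho(c)}\ge0 .
$$

*Proof.* As a supremum of continuous functions, $H$ is lower semicontinuous. By (1.3) the quotients are locally equicontinuous in $(z,p_0,p)$. So if $G<0$ at a point, then $G\le-\sigma<0$ in a neighborhood of it. Since $\rho\ge1$, also $H\le-\sigma$ there, and $H^*<0$ at that point. ∎

*Proof of Theorem 2.2.* Add $k\doteq\ell_0+\ell_1$ to $\ell$, and add $k(T-t)+k'$ to $u$ and $v$, with $k'$ a large constant. This preserves the hypotheses and the conclusion, so we may assume

$$
(2.1)\qquad \ell\ge\ell_0\rho,\qquad v\ge0 .
$$

Suppose that $u(z_0)>v(z_0)$, where $z_0=(t_0,x_0)$ either has $0<t_0<T$ or is a point of continuity of $u$.

*Step 1. Choice of constants.* For $0<\eta<1$ put

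$$
\theta(r)\doteq\frac{(1-\eta)r}{1+\eta r^+},\qquad U\doteq\theta\circ u,\qquad \psi(x)\doteq\log(1+|x|^2).
$$

Then $\theta\in C^1(\mathbb R)$, $\theta(r)\to r$ as $\eta\to0$, and

$$
(2.2)\qquad 0<\theta'\le1-\eta,\qquad \theta(r)\le\min\{r^+,1/\eta\},\qquad (1+|x|)\,|D\psi(x)|\le3 .
$$

Fix first $\eta$ and then $\delta>0$ so small that

$$
U(z_0)-v(z_0)-\delta\psi(x_0)>\eta,\qquad 3M\delta<\eta\ell_0/2 .
$$

Fix $R$ such that $\delta\psi(y)\le1/\eta$ implies $|y|\le R-1$. Take $L$ and $\omega$ as in (1.3) for this $R$, and fix $\gamma>0$ with $3L\gamma<\eta\ell_0/2$.

*Step 2. The maximum point.* Let $t_*\doteq t_0$ if $0<t_0<T$, and $t_*\doteq T/2$ otherwise. For small $\varepsilon,h>0$ set $\tau(s)\doteq(1-h)s+ht_*$, and define on $S\times S$

$$
\Phi(z,w)\doteq U(z)-v(w)-\delta\psi(y)-\gamma\psi\Big(\frac{x-y}{\varepsilon}\Big)-\frac{(t-\tau(s))^2}{h^4}.
$$

Either $\tau(t_0)=t_0$ or $U$ is continuous at $z_0$. In both cases $\Phi\big((\tau(t_0),x_0),z_0\big)>\eta$ for small $h$.

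Since $U\le1/\eta$ and $v\ge0$, each of the three penalties is at most $1/\eta$ on the set $\{\Phi\ge\eta\}$. On this set, therefore,

$$
(2.3)\qquad |y|\le R-1,\qquad |x-y|\le K\varepsilon,\qquad |t-\tau(s)|\le Kh^2,\qquad U(z)\ge v(w)+\eta,
$$

with $K$ independent of $\varepsilon$ and $h$. As $\Phi$ is upper semicontinuous, the set is compact and $\Phi$ attains its maximum there. From now on $(z,w)$ is a maximum point. For small $\varepsilon$ and $h$ we have $z,w\in S_R$ and $|t-s|\le Th+Kh^2$.

The distance of $\tau(s)$ from $\{0,T\}$ is at least $h\min\{t_*,T-t_*\}$, which exceeds $Kh^2$ for small $h$. Thus $0<t<T$, and *$u$ is a subsolution at $z$*.

Next, *$v$ is a supersolution at $w$*. Only the case $s=T$ needs an argument. The function $U$ is upper semicontinuous, and its restriction to the compact set $S_R\cap\{t=T\}$ is continuous. By compactness, $U(z)<U(w)+\eta$ as soon as $w$ lies in that set and $|z-w|$ is small enough. For small $\varepsilon$ and $h$, (2.3) then gives $U(w)>v(w)\ge0$. By (2.2) we get $u(w)>v(w)$, so the terminal hypothesis applies.

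*Step 3. The two inequalities.* Put

$$
a\doteq\frac{2(t-\tau(s))}{h^4},\qquad p\doteq\frac\gamma\varepsilon\,D\psi\Big(\frac{x-y}{\varepsilon}\Big),\qquad q\doteq\delta D\psi(y).
$$

By (2.2),

$$
(2.4)\qquad (\varepsilon+|x-y|)\,|p|\le3\gamma,\qquad (1+|y|)\,|q|\le3\delta .
$$

Freezing $w$ in $\Phi$, we see that $U$ is touched from above at $z$ by a smooth $\varphi$ with $D\varphi(z)=(a,p)$. Hence $u$ is touched from above by $\theta^{-1}\circ\varphi$, which is $C^1$ near $z$. Since $H_*=H$ and $\ell>0$, for every $c\in C$ we have

$$
(2.5)\qquad -a-\langle p,f(z,c)\rangle\le\theta'(u(z))\,\ell(z,c)\le(1-\eta)\,\ell(z,c).
$$

Freezing $z$, we see that $v$ is touched from below at $w$ by a smooth function with gradient $((1-h)a,\,p-q)$. By Lemma 2.1,

$$
(2.6)\qquad G\big(w,(1-h)a,\,p-q\big)\ge0 .
$$

Multiply (2.5) by $1-h$ and use $\ell>0$ again. We find that the numerator in (2.6) satisfies

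$$
\begin{aligned}
-(1-h)a-\langle p-q,f(w,c)\rangle-\ell(w,c)\le{}&\langle p,(1-h)f(z,c)-f(w,c)\rangle+\langle q,f(w,c)\rangle\\
&+\ell(z,c)-\ell(w,c)-\eta\,\ell(z,c).
\end{aligned}
$$

Divide by $\rho(c)$ and take the supremum over $c$. By (2.6), (1.3) and (2.1),

$$
\eta\ell_0\le|p|\big(L|x-y|+\omega(|t-s|)+hM(1+R)\big)+M(1+|y|)\,|q|+\omega(|z-w|).
$$

By (2.3) and (2.4), this gives

$$
\eta\ell_0\le3L\gamma+3M\delta+\frac{3\gamma}{\varepsilon}\big(\omega(Th+Kh^2)+hM(1+R)\big)+\omega(K\varepsilon+Th+Kh^2).
$$

Let $h\to0$ and then $\varepsilon\to0$. We obtain $\eta\ell_0\le3L\gamma+3M\delta$, contrary to the choice of $\delta$ and $\gamma$. ∎

## 3. UNBOUNDED CONTROL SYSTEMS AND EXISTENCE

For $t<T$, a *control* is a Borel map $c:[t,T]\to C$ with $\int_t^T\rho(c)\,ds<\infty$. By (1.3), the problem $\dot\xi=f(s,\xi,c)$, $\xi(t)=x$, has a unique solution on $[t,T]$. The value function is

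$$
V(t,x)\doteq\inf_{c(\cdot)}\Big\{\int_t^T\ell(s,\xi(s),c(s))\,ds+g(\xi(T))\Big\}.
$$

Theorem 2.1 follows from the next statement. Its proof uses standard dynamic programming arguments (see [1]), with Theorem 2.2 supplying continuity.

**Theorem 3.1.** *Assume (A₁)-(A₅). Then $V$ is bounded below and extends continuously to $S$. The extension solves (HJ)-(BC$_m$). In cases (i) and (ii) of Theorem 2.1 it solves (HJ)-(BC).*

*Proof.* Adding constants to $\ell$ and $g$ as in (2.1), we may assume $\ell\ge\ell_0\rho$ and $g\ge0$. Then $V\ge0$. We also extend $f$ and $\ell$ to $-1\le t\le0$ by their values at $t=0$, and we work on $S'\doteq[-1,T]\times\mathbb R^n$. The hypotheses persist, and $V$ is unchanged for $t\ge0$. Concatenation of controls gives, for every control,

$$
(3.1)\qquad V(t,x)\le\int_t^{t'}\ell(s,\xi,c)\,ds+V(t',\xi(t')),\qquad t<t'<T .
$$

*Step 1. The final time.* Let $x,x'$ range over a bounded set, and fix $\bar c\in C$. The constant control $\bar c$ bounds $V$ from above. Hence only controls with $\int\rho(c)\le N$ matter, for some constant $N$. By Gronwall's lemma their trajectories stay in a fixed ball. Two trajectories with the same control and initial time stay within $e^{LN}|x-x'|$ of each other. Thus

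$$
|V(t,x)-V(t,x')|\le N\omega\big(e^{LN}|x-x'|\big)+\omega_g\big(e^{LN}|x-x'|\big),
$$

where $\omega_g$ is a modulus of continuity of $g$ on that ball.

Use $\bar c$ in (3.1) and in the definition of $V$. Together with the last estimate, this gives a modulus $\mu$ such that

$$
V(t,x)\le V(t',x)+\mu(T-t),\qquad V(t,x)\le g(x)+\mu(T-t),\qquad t<t'<T .
$$

The first inequality yields $\limsup_{t\to T}V(t,x)\le\liminf_{t'\to T}V(t',x)$. We define $V(T,x)$ as the common value, and the second inequality gives $V(T,x)\le g(x)$. By the equicontinuity in $x$, the extended $V$ is continuous at each point of $\{T\}\times\mathbb R^n$.

*Step 2. $V^*$ is a subsolution for $-1<t<T$.* For a constant control $c$, trajectories depend continuously on $(t,x)$. So (3.1) holds with $V^*$ in place of $V$. If $V^*-\varphi$ has a local maximum at $z=(t,x)$, then for $t'$ close to $t$

$$
\varphi(z)-\varphi(t',\xi(t'))\le\int_t^{t'}\ell(s,\xi,c)\,ds .
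$$

Divide by $t'-t$ and let $t'\downarrow t$. As $c$ is arbitrary, $H(z,D\varphi(z))\le0$.

*Step 3. $V_*$ is a supersolution at $\bar z=(\bar t,\bar x)\in S'$ if $\bar t<T$, or if $\bar t=T$ and $V(\bar z)<g(\bar x)$.* Suppose instead that $V_*-\varphi$ has a local minimum equal to $0$ at $\bar z$, while $H^*(\bar z,D\varphi(\bar z))<0$. Subtract $|z-\bar z|^2$ from $\varphi$. For small $r>0$, on $B\doteq\{z\in S':|z-\bar z|\le r\}$ we then have

$$
H(z,D\varphi(z))\le0,\qquad V(z)\ge\varphi(z)+|z-\bar z|^2,\qquad g(x)\ge\varphi(z)+r^2\ \text{ if }t=T .
$$

The last condition is void when $\bar t<T$. When $\bar t=T$ it follows from $g(\bar x)>V(\bar z)=\varphi(\bar z)$.

Start from $z=(t,x)$ with $t<T$ and $|z-\bar z|<r$, and take any control. Let $t'$ be the first time $s$ at which $|(s,\xi(s))-\bar z|=r$, or $t'=T$ if there is none. The first inequality shows that the cost on $[t,t']$ is at least $\varphi(z)-\varphi(t',\xi(t'))$. The other two show that the remaining cost, including $g$, is at least $\varphi(t',\xi(t'))+r^2$.

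Hence $V\ge\varphi+r^2$ near $\bar z$ for $t<T$, and by Step 1 also for $t=T$. This contradicts $V_*(\bar z)=\varphi(\bar z)$.

*Step 4. Continuity.* By Step 1, $V^*=V_*$ at $t=T$. By Steps 2 and 3, Theorem 2.2 applies on $S'$ to $V^*$ and $V_*$, and it gives $V^*\le V_*$ for $t>-1$. So $V$ is continuous on $S$, and by Steps 1-3 it solves (HJ)-(BC$_m$).

*Step 5. The Cauchy condition.* It remains to show $V(T,x)\ge g(x)$. In case (i), Hölder's inequality gives, for the controls retained in Step 1,

$$
\int_t^T(1+|c|^\alpha)\,ds\le(T-t)+N^{\alpha/\beta}(T-t)^{1-\alpha/\beta}.
$$

By (A₃), $\xi(T)\to x$ as $t\to T$, uniformly over these controls. Each cost is at least $g(\xi(T))$, so the claim follows.

In case (ii) we have $|\xi(T)-x|\le M_2\int_t^T\rho(c)\,ds$. Each cost is therefore at least

$$
g(x)+(\ell_0-M_2L_g)\int_t^T\rho(c)\,ds\ge g(x).\qquad∎
$$
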